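# SLICE: Arc-Length Mesh Adaptation Converges ε-Uniformly for Convection–Diffusion in Two and More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive meshes are meant to find boundary layers without being told their position or width. In one dimension, Kopteva and Stynes (2001) proved that arc-length equidistribution does so, with an error independent of the diffusion parameter $\varepsilon$. Roos and Stynes (2015) listed a two-dimensional result of this kind as an open question. We answer it for the standard convection–diffusion problem with exponential layers on a cube, in every dimension $d\ge2$, with variable coefficients and no corner compatibility conditions.

Our method, **SLICE** (**S**lice-**L**ength **I**nverse-**C**DF **E**quidistribution), views the computed solution along each coordinate as a curve of slices and inverts that curve's arc-length distribution function. Starting from a uniform mesh with $N$ cells per direction, it reaches maximum-norm error $O(N^{-1/2})$ after $O(1+\ln(1/\varepsilon)/\ln N)$ iterations, uniformly for $\varepsilon\in(0,1]$. Already for $d=2$, no tensor mesh gives the underlying upwind scheme a better rate. If the reduced solution is smooth and $\varepsilon\le1/N$, the error is of first order up to logarithms.

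## 1 Introduction

Convection-dominated transport is a basic test for adaptive methods. Its standard model is

$$
Lu:=-\varepsilon\Delta u-b\cdot\nabla u+cu=f\quad\text{in }\Omega=(0,1)^d,\qquad u=0\quad\text{on }\partial\Omega. \tag{1}
$$

When every $b_k$ is positive, $u$ has layers of width about $\varepsilon$ at the faces $x_k=0$. Meshes designed in advance for these layers give errors independent of $\varepsilon$ [16]. An adaptive method must instead build its mesh from computed solutions, which at first do not resolve the layers. This leads to the question raised in [15]:

> *In two or more dimensions, can a mesh **generated from the computed solution** be proved to give convergence **independently of $\varepsilon$**?*

We answer it using the main idea of SURF, by Jiang, Huang and Chen [9]. They sample a vector-valued path, in their case a Pareto front, at equal arc lengths. To do so they repeatedly rebuild its arc-length cumulative distribution function (CDF) from computed chords and invert it.

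Our path is $x_k\mapsto u(\dots,x_k,\dots)$. Its values are entire slices of the solution, and we measure chords in the maximum norm. A layer is then a short parameter interval on which the path moves fast. There is one path for each direction, and we use two rules.

> **Rule 1.** Place the mesh planes of direction $k$ at the quantiles $n/N$ of the computed arc-length CDF of its slices.

> **Rule 2.** Leave a direction unchanged while all its neighboring slices differ by at most a tolerance $\delta$.

Rule 2 lets different directions find their layers at different times. The contraction analysis of [9] does not apply here. It requires $N$ to grow with the ratio of the largest to the smallest speed, which is of order $1/\varepsilon$. Our contributions are as follows.

**C1) Layer geometry on arbitrary meshes.** Section 2 shows that the computed paths have bounded length and that their chords control the error. No bound on aspect ratios or on ratios of neighboring cells is needed.

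**C2) SLICE with a convergence guarantee.** Section 3 proves $\varepsilon$-uniform convergence and bounds the number of iterations.

**C3) Sharpness.** Section 4 shows that the rate $N^{-1/2}$ is optimal for the scheme, even among meshes chosen with knowledge of $u$.

**Related Work.** Iterated equidistribution is due to de Boor [3]; its convergence for a fixed monitor function is studied in [17]. The closest result is that of Kopteva and Stynes [12]. In one dimension they obtain first-order accuracy after $O(\ln(1/\varepsilon)/\ln N)$ iterations, using the a posteriori estimate of [10]. We borrow their mechanism of repeatedly shrinking the first cell. Chadha and Kopteva [5] treat one-dimensional reaction–diffusion. Analyses such as [2] equidistribute a monitor built from the exact solution.

In higher dimensions, maximum-norm a posteriori estimates are known for reaction–diffusion on tensor meshes [11] and for convection–diffusion on shape-regular meshes [7]. They do not show that an adaptive iteration reaches a good mesh. We know of no earlier analogue of [12] for $d\ge2$.

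Several of our tools are classical: product-form layer expansions [14], $\ell^1$-to-$\ell^\infty$ stability [1], mollification for monotone schemes [13], and the Markov-chain view of upwinding [6].

**Notation.** We write $\|\cdot\|$ for the maximum norm. Constants $C,C_1,\sigma_0,N_0$ depend only on $d,b,c,f$. For $I=[y,y']$ and a distribution function $P$, we write $P(I)=P(y')-P(y)$. Mesh functions are identified with their multilinear interpolants.

## 2 Layer Geometry Analysis and Geometry-Aware Error Control

**Assumption 1 (Data).** We have $d\ge2$, $b\in C^3(\bar\Omega)$ and $0<\beta\le b_k\le B$. The functions $c\ge0$ and $f$ are Lipschitz, and $0<\varepsilon\le1$.

Other fixed signs of the $b_k$ reduce to this case by reflection. We call $F_k=\{x\in\bar\Omega:x_k=0\}$ an *outflow face* and the opposite face an *inflow face*.

A tensor mesh has nodes $0=\xi_0<\dots<\xi_N=1$ in each direction. We omit the direction index when it is clear. Put $I_j=[\xi_{j-1},\xi_j]$, $h_j=|I_j|$ and $\hbar_i=(h_i+h_{i+1})/2$. Let $h$ be any upper bound for all cell lengths, and set $\sigma=\varepsilon+h$.

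With forward and backward difference quotients $D_k^\pm$, the standard upwind scheme is

$$
L^hU:=\sum_kL_kU+cU=f,\qquad L_kU:=-\varepsilon\,\frac{D_k^+U-D_k^-U}{\hbar_i}-b_kD_k^+U \tag{2}
$$

at interior nodes, with $U=0$ on $\partial\Omega$.

**Definition 1 (Slice arc length).** For $I=[y,y']$, let $\operatorname{osc}_k(I)=\big\|U|_{x_k=y'}-U|_{x_k=y}\big\|$. Define

$$
J_k=\max_j\operatorname{osc}_k(I_j),\qquad \ell_j=\sqrt{h_j^2+\operatorname{osc}_k(I_j)^2},\qquad s_k=\sum_j\ell_j .
$$

The CDF $\Phi_k$ is piecewise linear, with $\Phi_k(\xi_i)=s_k^{-1}\sum_{j\le i}\ell_j$.

Since $U$ is affine in $x_k$ on each cell,

$$
\Phi_k(I)=1/N\quad\Longrightarrow\quad |I|\le s_k/N\ \text{ and }\ \operatorname{osc}_k(I)\le s_k/N. \tag{3}
$$

The analysis also uses the *outer solution* $V$. It solves $L^hV=f$, vanishes on the inflow faces, and satisfies $D_k^+V=0$ on each $F_k$. The algorithm never computes $V$.

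### 2.1 The Discrete Layer as a Distribution Function

Fix a direction and a rate $a>0$. Define

$$
q_1=1,\qquad q_{i+1}=\frac{q_i}{1+a\hbar_i/\varepsilon},\qquad Z=\sum_jh_jq_j,\qquad \lambda_j=\frac{q_j}Z,\qquad \pi_j=h_j\lambda_j .
$$

Let $P_a$ be the distribution function with density $\lambda_j$ on $I_j$, and let $m(a)=\max_j\pi_j$. Then $P_a$ is the discrete counterpart of $p_a(y)=1-e^{-ay/\varepsilon}$.

A bar, as in $\bar\lambda_j$, denotes the rate $a=\beta/2$. For $z\in F_k$, we write $P_z,p_z,m(z)$ for the quantities in direction $k$ with $a=b_k(z)$.

**Lemma 1 (Bounded arc length).** *There is $\sigma_0>0$ such that, on every tensor mesh with $\sigma\le\sigma_0$ and for $x_k\in I_j$,*

$$
|\partial_kU|\le C(1+\bar\lambda_j),\qquad |\partial_kV|\le C .
$$

*Consequently $s_k\le C_1$ for every $k$.*

The next result shows that the computed chords measure the mass of the discrete layer, weighted by its amplitude.

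**Proposition 1 (Chords measure layer mass).** *If $\sigma\le\sigma_0$ and $|I|\le h$, then*

$$
\operatorname{osc}_k(I)-C\sigma\ \le\ \max_{z\in F_k}|V(z)|\,P_z(I)\ \le\ C\big(\operatorname{osc}_k(I)+\sigma\big).
$$

**Proposition 2 (A posteriori estimate).** *If $\sigma\le\sigma_0$ and $J=\max_kJ_k$, then*

$$
\|u-U\|\le C\big(\sqrt h+J\ln(2+1/J)\big).
$$

These three results are proved in Appendix B.

## 3 SLICE: Algorithm for Slice-Length Inverse-CDF Equidistribution

The algorithm alternates between solving (2) and applying the two rules. Its mesh update uses only the current mesh and the values of $U$.

> **Algorithm 1 (SLICE).** *Input:* the number of cells $N$ and a tolerance $\delta$.
>
> Start from the uniform mesh. For $t=0,1,2,\dots$:
>
> 1. Solve (2) to obtain $U^{(t)}$, and compute every $J_k$ and $\Phi_k$.
> 2. If $J_k\le\delta$ for all $k$, stop.
> 3. In each direction with $J_k>\delta$, replace the nodes by $\xi_n=\Phi_k^{-1}(n/N)$ for $n=0,\dots,N$.

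If the algorithm stops, later iterates are taken to equal the last one.

**Convergence Analysis.** The error has two sources: the resolution of the layers, which the iteration improves, and the numerical diffusion in the outer solution, which sets the floor.

> **Theorem 1 (Convergence of SLICE).** *Suppose Assumption 1 holds. Let $N\ge N_0$ and $\delta=N^{-1/2}/\ln N$. Then, for every $\varepsilon\in(0,1]$,*
>
> $$\|u-U^{(t)}\|_{L^\infty(\Omega)}\le CN^{-1/2}\qquad\text{for all }\ t\ge T:=d\Big(2+\frac{5\ln(1/\varepsilon)}{\ln N}\Big).$$
>
> *If $\varepsilon\le1/N$, the algorithm has stopped by iteration $T$.*

The floor is lower when the solution for $\varepsilon=0$ has no kink.

**Assumption 2 (Smooth reduced solution).** The problem $-b\cdot\nabla v_0+cv_0=f$, with $v_0=0$ on the inflow faces, has a solution with Lipschitz gradient.

**Theorem 2 (Almost first order).** *Suppose Assumptions 1 and 2 hold, $N\ge N_0$, $\varepsilon\le1/N$ and $N^{-1}\ln^2N\le\delta\le N^{-1/2}$. Then the algorithm stops by iteration $d\big(2+2\ln(1/\varepsilon)/\ln(N\delta)\big)$, with error at most $C\delta\ln N$.*

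**Remark 1 (Budget).** Each iteration solves one linear system with $(N-1)^d$ unknowns. The number of unknowns needed for a given accuracy is therefore independent of $\varepsilon$. The error bounds hold at every point of $\Omega$, including inside the layers.

Both proofs are in Appendix C. In a direction that fails the test, the first cell shrinks geometrically until it reaches the scale of the layer. One further update resolves the layer. That direction then passes the test permanently, however the other directions move.

## 4 Sharpness

**Proposition 3 (Lower bound for every tensor mesh).** *Let $d=2$, $b=(1,1)$, $c=0$ and $f=1$. On every tensor mesh with $N$ cells per direction,*

$$
\|u-U\|\ge\frac1{12\sqrt N}-3\sqrt\varepsilon .
$$

The proof is in Appendix D. Thus no choice of tensor mesh for (2) improves the $\varepsilon$-uniform rate of Theorem 1.

The iteration count also has the right order for this algorithm. The slope of $\Phi_k$ is at most $1/\min_jh_j$, so after $t$ updates every cell has length at least $N^{-t-1}$. At least $\ln(1/\varepsilon)/\ln N-1$ updates are therefore needed before any mesh plane enters the layer $0<x_k<\varepsilon$.

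## 5 Conclusion

Treating slices as the points of a path extends the convergence theory of arc-length mesh adaptation from one dimension to all dimensions. The essential fact is that, on any fine tensor mesh, the computed solution is close to an outer solution times a product of discrete distribution functions. The chords detect these functions, and inverting the arc-length CDF resolves them.

## Appendix A: Preliminaries

### A.1 The Discrete Layer

Put $\mu=\min\{1,h/\varepsilon\}$ and $\psi(m)=m\ln(2+\mu/m)$. The function $\psi$ is increasing and $\psi(m)/m$ is decreasing. Hence $\psi$ is subadditive, and $A\psi(m)\le C\psi(Am)$ for $0\le A\le C$. Since $\sigma\mu\le2h$ and $\ln(2+y)\le1+\sqrt y$,

$$
\psi(\sigma)\le\sigma+\sqrt{2h}. \tag{4}
$$

**Lemma 2.** *On every one-dimensional mesh, the following hold for $a\in[\beta/2,B]$.*

- *(a) $C^{-1}(h_1+\varepsilon)\le Z\le h_1+2\varepsilon/a$. Moreover, $1-P_a(\xi_j)\le2\varepsilon\lambda_j/a$ and $\sum_j\xi_j\pi_j\le C\sigma$. In particular, $y(1-P_a(y))\le C\sigma$.*
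- *(b) If $a\ge\beta$, then $|\partial_a^n\lambda_j|\le C\bar\lambda_j$ for $n=0,1,2$.*
- *(c) $\|P_a-p_a\|\le C\big(\varepsilon+\psi(m(a))\big)$.*
- *(d) $m(a)\le C\max_jp_a(I_j)$.*

*Proof.* Let $w=\varepsilon/a$ and $m=m(a)$. The sequence $\lambda_j$ decreases, so $\lambda_N\le1$. By definition,

$$
w(\lambda_i-\lambda_{i+1})=\hbar_i\lambda_{i+1}=\tfrac12(\pi_i+\pi_{i+1})-\tfrac12h_i(\lambda_i-\lambda_{i+1}). \tag{5}
$$

(a) The first equality gives $\pi_{i+1}\le2w(\lambda_i-\lambda_{i+1})$. Summing over $i\ge j$ gives the tail bound, and the case $j=1$ gives the upper bound on $Z$. Summing (5) gives $1/Z=\lambda_1\le1+1/w$, and clearly $Z\ge h_1$. Finally,

$$
\sum_j\xi_j\pi_j=\sum_ih_i\big(\pi_i+1-P_a(\xi_i)\big)\le h+2w .
$$

The last claim is Markov's inequality.

(b) Let $A_j=\sum_{i<j}a\hbar_i/(\varepsilon+a\hbar_i)$. Differentiating the product gives $|\partial_a^nq_j|\le2(A_j/a)^nq_j$ for $n=1,2$. Comparing factors gives $q_j(a)\le e^{-A_j/2}q_j(a/2)\le e^{-A_j/2}\bar q_j$. Thus $|\partial_a^nq_j|\le C\bar q_j$ for $n\le2$. Since $Z$ and $\bar Z$ are comparable by (a), the quotient rule proves (b).

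(c) Let $S=\sum_{i<N}h_i(\lambda_i-\lambda_{i+1})$. Summing (5) over $i\ge j$ shows that, on $I_j$,

$$
|wP_a'+P_a-1|\le w+2m+S .
$$

Since $wp_a'+p_a=1$ and $P_a(0)=p_a(0)=0$, the same quantity bounds $\|P_a-p_a\|$.

It remains to bound $S$. Put $\lambda^*=m/\min\{h,\varepsilon\}$. If $h\le\varepsilon$, the indices with $\lambda_i\le\lambda^*$ contribute at most $h\lambda^*=m$. If $h>\varepsilon$, they contribute at most their total mass, which is at most $m+2w\lambda^*\le Cm$ by (a).

The last index with $\lambda_i>\lambda^*$ contributes at most $m$. Each earlier index contributes $\pi_i(1-\lambda_{i+1}/\lambda_i)\le m\ln(\lambda_i/\lambda_{i+1})$. These terms sum to at most $m\ln_+(\lambda_1/\lambda^*)\le m\ln_+(C\mu/m)$. Hence $S\le C\psi(m)$.

(d) Let $\tau=\max_jp_a(I_j)$. We may assume $\tau<1/2$. Put $y_j=e^{-\xi_j/w}$ and $\alpha_j=h_j/w$, so that $y_j\alpha_j\le y_{j-1}-y_j\le\tau$. Let $n\ge1$ be the last index with $y_n\ge\tau$. For $j\le n$ we have $\alpha_j\le1$, and therefore

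$$
\sum_{j\le n}\alpha_j^2\le\tau\sum_{j\le n}\frac{\alpha_j}{y_j}\le2\tau\sum_{j\le n}\Big(\frac1{y_j}-\frac1{y_{j-1}}\Big)\le2 .
$$

The inequality $\ln(1+y)\ge y-y^2/2$ now gives $q_j\le e^2y_j$ for $j\le n$. Thus $\pi_j\le C\alpha_jy_j\le C\tau$ for these $j$. If $n<N$, the remaining cells have total mass at most $2w\lambda_n\le Cy_n\le2C\tau$. ∎

### A.2 Stability

We use the following *comparison principle*. Suppose $L^hg\ge0$ at interior nodes and $g\ge0$ on the inflow faces. Suppose also that, on each $F_k$, either $g\ge0$ or $D_k^+g\le0$. Then $g\ge0$.

Indeed, if the minimum were negative, choose a minimizing node with the largest index sum. It cannot lie on the boundary, and at an interior node it would give $L^hg<0$. In particular, $U$ and $V$ exist and are unique.

**Lemma 3.** *Let $e$ vanish on the inflow faces, and suppose that on each $F_k$ either $e=0$ or $|D_k^+e|\le A$. If $|L^he|\le\sum_kg_k(x_k)$ with $g_k\ge0$, then*

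$$
\|e\|\le C\Big(A\sigma+\sum_k\sum_i\hbar_i\,g_k(\xi_i)\Big).
$$

*Likewise, if $e\in H_0^1(\Omega)$ and $|Le|\le\sum_kg_k(x_k)$ with continuous $g_k\ge0$, then $\|e\|\le C\sum_k\int_0^1g_k$.*

*Proof.* In direction $k$, define $\gamma_j\ge0$ by

$$
\gamma_1=A,\qquad \varepsilon(\gamma_{i+1}-\gamma_i)/\hbar_i+\beta\gamma_{i+1}=g_k(\xi_i).
$$

Put $w_k(\xi_i)=\sum_{j>i}h_j\gamma_j$. Then $L^hw_k\ge g_k$, and comparison gives $|e|\le\sum_kw_k$. Multiplying the recursion by $\hbar_i$ and summing gives

$$
w_k\le hA+\tfrac2\beta\Big(\varepsilon A+\sum_i\hbar_ig_k(\xi_i)\Big).
$$

In the continuous case, use $\varepsilon\gamma'+\beta\gamma=g_k$ with $\gamma(0)=0$, and the weak maximum principle [8, Theorem 8.1]. ∎

We will often apply this lemma to

$$
\omega_\nu(x)=\sum_k\big(e^{-x_k/\nu}+e^{-(1-x_k)/\nu}\big),
$$

which contributes $O(\nu+h)$ in the discrete case and $O(\nu)$ in the continuous case. Taylor's formula gives the consistency bound

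$$
|L^h\varphi-L\varphi|\le Ch\max_{\text{stencil}}\big(\varepsilon|\nabla^3\varphi|+|\nabla^2\varphi|\big). \tag{6}
$$

### A.3 Smoothing

For bounded $\varphi$ on $\mathbb R^d$, let $\varphi_\eta=e^{\eta^2\Delta}\varphi$ be its heat-kernel smoothing. Recall that $\|\nabla^ne^{t\Delta}\varphi\|\le Ct^{-n/2}\|\varphi\|$.

**Lemma 4.** *Let $\|\varphi\|+\|\nabla\varphi\|+\varepsilon\|\Delta\varphi\|\le C$ on $\mathbb R^d$. Suppose $L\varphi=g$ in $\Omega$, where $|\nabla g|\le C(1+\omega_\nu/\nu)$ for some $\nu\ge\eta$. Then*

$$
\|\varphi-\varphi_\eta\|\le C\eta,\qquad \|\nabla^n\varphi_\eta\|\le C\eta^{1-n}\ \ (n=1,2,3),\qquad \varepsilon\|\nabla^3\varphi_\eta\|\le C/\eta,
$$

*and, in $\Omega$,*

$$
|L\varphi_\eta-g|+\eta|\nabla(L\varphi_\eta-g)|\le C\big(\eta+\eta\,\omega_\nu/\nu+\omega_\eta\big).
$$

*Proof.* The first two bounds hold for every Lipschitz function. The third follows from $\nabla^3\varphi_\eta=-\int_{\eta^2}^\infty\nabla^3e^{t\Delta}\Delta\varphi\,dt$.

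With $K_\eta$ the Gaussian kernel, write $(L\varphi_\eta-g)(x)=\int K_\eta(x-y)R(x,y)\,dy$, where

$$
R(x,y)=-\varepsilon\Delta\varphi(y)-b(x)\cdot\nabla\varphi(y)+c(x)\varphi(y)-g(x).
$$

For $y\in\Omega$, the equation gives $|R|\le C|x-y|\big(1+e^{|x-y|/\nu}\omega_\nu(x)/\nu\big)$. For $y\notin\Omega$, we have $|R|\le C\le Ce^{|x-y|/\eta}\omega_\eta(x)$. Also $|\nabla_xR|\le C(1+\omega_\nu(x)/\nu)$. Integrating these bounds against $K_\eta$ and $\eta|\nabla K_\eta|$ finishes the proof. ∎

We also use Landau's inequality, whose one-dimensional form appears in [9]:

$$
\|\nabla\varphi\|^2\le C\|\varphi\|\,\|\Delta\varphi\|. \tag{7}
$$

It follows from $\nabla\varphi=\nabla\varphi_\eta-\int_0^{\eta^2}\nabla e^{t\Delta}\Delta\varphi\,dt$ by optimizing $\eta$. The same proof applies to difference quotients on a uniform lattice.

On a uniform mesh, apply (7) to the odd periodic extension of $U$. Since $\|U\|\le C$, the scheme gives $\|D^+U\|^2\le C(1+\|D^+U\|)/\varepsilon$. As the mesh is refined, every subsequential limit of $U$ is a Lipschitz weak solution of (1), and hence equals $u$. Therefore

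$$
\|D^+U\|\le C/\varepsilon\ \text{ on uniform meshes},\qquad \|\nabla u\|\le C/\varepsilon. \tag{8}
$$

## Appendix B: Geometry Analysis Details

### B.1 Proof of Lemma 1

Let $(W,\theta)$ be either $(U,1)$ or $(V,0)$. On each mesh edge, let $G$ be the difference quotient of $W$.

*First and last cells.* Comparison gives $|W|\le C(1-x_k)$. The function $P_B(x_k)-x_k$ is nonnegative, and (5) gives $L^h(P_B-x_k)\ge\beta$. Thus $|U|\le C(P_B-x_k)$. With Lemma 2(a) and the boundary condition for $V$, we obtain

$$
|G|\le C(1+\theta\bar\lambda_j)\qquad\text{on edges over }I_j,\ j\in\{1,N\}. \tag{9}
$$

*The differenced equation.* Consider an edge in direction $k$ over $I_j$, joining interior nodes $x^-$ and $x$. Define

$$
\mathcal MG=-\frac\varepsilon{h_j}\Big(\frac{G_{j+1}-G_j}{\hbar_j}-\frac{G_j-G_{j-1}}{\hbar_{j-1}}\Big)-b_k\frac{G_{j+1}-G_j}{h_j}+\sum_{l\ne k}L_lG+cG,
$$

with coefficients evaluated at $x$. Subtracting the equations at $x$ and $x^-$ gives

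$$
\mathcal MG=D_k^-f-(D_k^-c)W(x^-)+\sum_l(D_k^-b_l)\,D_l^+W(x^-).
$$

Let $e_l$ be the edge leaving $x^-$ in direction $+l$. For a constant $\Lambda>0$ depending only on the data,

$$
|\mathcal MG|\le\Lambda\Big(1+\sum_l|G(e_l)|\Big). \tag{10}
$$

*A barrier.* By (5), for $0<a\le\beta/2$ and $l\ne k$,

$$
\mathcal Mq\ge(b_k-a)\frac{q_j-q_{j+1}}{h_j}\ge\frac{\beta q_j}{4(\varepsilon/a+h)},\qquad \mathcal M\big(1-\bar P(x_l)\big)\ge\frac\beta2\,\bar\lambda(e_l). \tag{11}
$$

Here $\bar\lambda(e)$ is the density on the cell spanned by the edge $e$.

Choose $\kappa$ so that $\beta\kappa/8=4d\Lambda+1$. Set $\Gamma=q_j|_{a=\kappa\varepsilon}$ on edges in direction $1$, and $\Gamma=e^{-\kappa x_1}$ on all other edges. In both cases $\Gamma=e^{-\kappa x_1}(1+O(h))$. For small $\sigma_0$,

$$
\mathcal M\Gamma\ge\beta\kappa\Gamma/8,\qquad \Gamma(e_l)\le2\Gamma,\qquad \Gamma\ge e^{-\kappa}/2 .
$$

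In direction $1$, the first inequality follows from (11). In the other directions, it follows from $L_1\Gamma\ge(\beta\kappa e^{-\kappa h}-\varepsilon\kappa^2e^{\kappa h})\Gamma$.

Put $K_1=4\Lambda/\beta$ and $K_2=4\Lambda e^\kappa(1+d^2K_1)$. On edges in direction $k$, define

$$
\Psi=\theta\bar\lambda_j+\theta K_1\sum_{l\ne k}\big(1-\bar P(x_l)\big)+K_2\Gamma .
$$

Decrease $\sigma_0$ so that (11) gives $\mathcal M\bar\lambda\ge2\Lambda\bar\lambda$. Then

$$
\mathcal M\Psi\ge2\Lambda\theta\sum_l\bar\lambda(e_l)+(4d\Lambda+1)K_2\Gamma\ge2\Lambda\Big(1+\sum_l\Psi(e_l)\Big). \tag{12}
$$

*Comparison.* Let $R=\max|G|/\Psi$ over all edges, and suppose $R>0$. On edges lying in a Dirichlet face, $G=0$. On an edge lying in a Neumann face, $G$ equals its value on the next parallel edge, where $\Psi$ is no larger.

The maximum is therefore attained either on an edge covered by (9), which gives $R\le C$, or on an edge with interior endpoints. In the second case, one of the nonnegative functions $R\Psi\mp G$ vanishes on that edge. Hence $R\,\mathcal M\Psi\le|\mathcal MG|$ there, and (10) and (12) give $R\le1/2$.

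This proves the derivative bounds. Finally, $s_k\le1+C\sum_jh_j(1+\bar\lambda_j)\le C_1$. ∎

### B.2 Factorization of the Exact and Computed Solutions

Assume $\sigma\le\sigma_0$. We first construct a continuous outer solution.

On a uniform mesh, extend $V$ in each coordinate oddly about $1$ and evenly about the midpoint of the first cell. By Lemma 1 and the scheme, the extension is bounded, is $C$-Lipschitz, and has discrete Laplacian at most $C/\varepsilon$ in absolute value. A subsequential limit under refinement gives a function $v$ on $\mathbb R^d$ with

$$
\|v\|+\|\nabla v\|+\varepsilon\|\Delta v\|\le C,\qquad Lv=f\ \text{ in }\Omega .
$$

It is even about $x_k=0$ and odd about $x_k=1$. We fix one such $v$.

Let $a_k(x)=b_k(x|_{x_k=0})$, and define

$$
\Pi(x)=\prod_kp_{a_k(x)}(x_k),\qquad \Pi^h(x)=\prod_kP_{a_k(x)}(x_k).
$$

**Lemma 5.** *On every tensor mesh with $\sigma\le\sigma_0$:*

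- *(a) $\|u-v\Pi\|\le C\varepsilon$ and $\|U-V\Pi^h\|\le C\sigma$.*
- *(b) $\|V-v\|\le C\sqrt h$. Under Assumption 2, also $\|V-v\|\le C\sigma$.*
- *(c) If $\varepsilon\ge\sqrt h$, then $\|u-U\|\le C\sqrt h$.*

*Proof.* (a) Let $L^0=L-c$ and $\nu=\varepsilon\max\{1,2/\beta\}$. The $k$-th factor $p$ of $\Pi$ satisfies

$$
-\varepsilon\partial_k^2p-b_k\partial_kp=(a_k-b_k)\partial_kp,\qquad |a_k-b_k|\le Cx_k .
$$

Differentiating $p$ in another direction only introduces powers of $x_k/\varepsilon$, which the exponential absorbs. Hence

$$
|1-\Pi|+|L^0\Pi|+\varepsilon|\nabla L^0\Pi|+\sum_{n=1}^3\varepsilon^n|\nabla^n\Pi|\le C\omega_\nu. \tag{13}
$$

The function $v\Pi$ vanishes on $\partial\Omega$, and

$$
L(v\Pi)-f=(\Pi-1)f+vL^0\Pi-2\varepsilon\nabla v\cdot\nabla\Pi=O(\omega_\nu).
$$

Lemma 3 gives the first bound.

For the second bound, use the product rule $L_k(gw)=gL_kw+wL_kg-Q_k(g,w)$, where

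$$
Q_k(g,w)=\Big(\frac\varepsilon{\hbar_i}+b_k\Big)h_{i+1}D_k^+g\,D_k^+w+\frac\varepsilon{\hbar_i}h_iD_k^-g\,D_k^-w .
$$

It gives

$$
L^h(V\Pi^h)-f=(\Pi^h-1)f+\sum_k\big(VL_k\Pi^h-Q_k(V,\Pi^h)\big).
$$

Along a line in direction $k$, write $\Pi^h=PS$, where $P=P_{a_k}$ and $S$ is the product of the other factors. The rate $a_k$ is constant on this line, and $S$ depends on $x_k$ only through the other rates. Lemma 2(b) and (5) give

$$
|L_kS|\le C\sum_{l\ne k}\big(1-\bar P(x_l)\big),\qquad |L_kP|=|a_k-b_k|\lambda_{i+1}\le C\xi_i\,\frac{\bar\pi_i+\bar\pi_{i+1}}{\hbar_i}.
$$

Both $S$ and $V$ are $C$-Lipschitz along the line, so

$$
|Q_k(S,P)|+|Q_k(V,\Pi^h)|\le C\sigma\Big(1+\frac{\bar\pi_i+\bar\pi_{i+1}}{\hbar_i}\Big).
$$

Also $1-\Pi^h\le C\sum_k(1-\bar P(x_k))$. Thus $|L^h(V\Pi^h)-f|\le C\sum_kg_k$, with

$$
g_k(\xi_i)=\sigma+1-\bar P(\xi_i)+(\sigma+\xi_i)\frac{\bar\pi_i+\bar\pi_{i+1}}{\hbar_i}.
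$$

By Lemma 2(a), $\sum_i\hbar_ig_k(\xi_i)\le C(\sigma+\sum_j\xi_j\bar\pi_j)\le C\sigma$. Since $V\Pi^h$ vanishes on $\partial\Omega$, Lemma 3 gives the claim at the nodes.

Within a mesh box, $V$ and the rates vary by $O(h)$. With these frozen, $V\Pi^h$ is multilinear. The claim therefore holds throughout $\Omega$.

(b) Apply Lemma 4 to $v$ with both scales equal to $\eta=\sqrt h$. Together with (6), this gives $|L^hv_\eta-f|\le C(\eta+\omega_\eta)$. By symmetry, $v_\eta$ vanishes on the inflow faces, and $|D_k^+v_\eta|\le Ch/\eta$ on $F_k$. Lemma 3 gives $\|V-v\|\le C\sqrt h$.

Under Assumption 2, $|L^hv_0-f|\le C\sigma$ and $|D_k^+v_0|\le C$. Lemma 3 gives $\|V-v_0\|\le C\sigma$. Passing to the limit on uniform meshes gives $\|v-v_0\|\le C\varepsilon$.

(c) Let $v_\varepsilon$ be the smoothing of $v$ at scale $\varepsilon$, and put $r=u-v_\varepsilon\Pi$. By (8) and (a), $r$ is Lipschitz, vanishes on $\partial\Omega$, and satisfies $\|r\|\le C\varepsilon$. Moreover,

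$$
g:=Lr=(1-\Pi)f-\Pi(Lv_\varepsilon-f)-v_\varepsilon L^0\Pi+2\varepsilon\nabla v_\varepsilon\cdot\nabla\Pi .
$$

Lemma 4 and (13) give $|g|\le C$ and $|\nabla g|\le C(1+\omega_\nu/\nu)$.

Extend $r$ oddly across all faces. Because $r$ vanishes on the boundary, the Laplacian of this extension is the odd extension of $\Delta r$. The equation gives $\varepsilon\|\Delta r\|\le C(1+\|\nabla r\|)$, so (7) gives $\|\nabla r\|^2\le C(1+\|\nabla r\|)$. Hence $\|\nabla r\|+\varepsilon\|\Delta r\|\le C$.

Lemma 4 now applies to $r$ with $\eta=\sqrt h\le\nu$. The function $\varphi=v_\varepsilon\Pi+r_\eta$ vanishes on $\partial\Omega$ and is within $C\eta$ of $u$. By Lemma 4, (6) and (13),

$$
|L^h\varphi-f|\le C\Big(\eta+\frac\eta\nu\,\omega_\nu+\omega_\eta+\frac h\eta+\frac h\varepsilon+\frac h{\varepsilon^2}\,\omega_\nu\Big).
$$

Lemma 3 bounds the nodal error by $C(\sqrt h+h/\varepsilon)\le C\sqrt h$. By (8), interpolation adds at most $Ch/\varepsilon$. ∎

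### B.3 Proof of Proposition 1

On the line through $z\in F_k$ in direction $k$, Lemma 5(a) gives $U=gP_z+O(\sigma)$. Here $g=VS$ is $C$-Lipschitz in $x_k$. For $I=[y,y']$, Lemma 2(a) gives $yP_z(I)\le C\sigma$. Since $|I|\le h$,

$$
U(y')-U(y)=V(z)S(z)P_z(I)+O(\sigma). \tag{14}
$$

As $0\le S\le1$, this proves the left inequality.

For the right inequality, Lemma 2(a) provides a constant $K$ with $P_a(K\sigma)\ge1/2$ for all $a\in[\beta,B]$. We take $\sigma_0\le1/K$. Given $z$, define $z'\in F_k$ by $z_l'=\max\{z_l,K\sigma\}$ for $l\ne k$. Then $S(z')\ge2^{1-d}$. Lemmas 1 and 2(b) give

$$
V(z')P_{z'}(I)=V(z)P_z(I)+O(\sigma).
$$

Applying (14) at $z'$ finishes the proof. ∎

### B.4 Proof of Proposition 2

We prove a version that also allows the amplitude to come from an earlier mesh.

**Lemma 6.** *Let $\sigma\le\sigma_0$ and $\|V-v\|\le\rho\le C$. Suppose that for each $k$ there is a function $V'$ with $\|V'-v\|\le\rho$ and*

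$$
|V'(z)|\,m(z)\le C(\gamma+\sigma)\qquad\text{for all }z\in F_k .
$$

*Then $\|u-U\|\le C\big(\rho+\psi(\gamma)+\psi(\sigma)\big)$.*

*Proof.* Let $z^k$ be the projection of $x$ onto $F_k$. By Lemma 5(a),

$$
|u-U|(x)\le C\sigma+\rho+|v(x)|\sum_k|P_{z^k}-p_{z^k}|(x_k).
$$

We have $|v(x)-v(z^k)|\le Cx_k$, and Lemma 2(a) gives $x_k|P_{z^k}-p_{z^k}|(x_k)\le C\sigma$. We may therefore replace $v(x)$ by $V'(z^k)$ in the $k$-th term, at a cost of $C\sigma+\rho$.

By Lemma 2(c), that term is then at most $C\varepsilon+C\psi\big(|V'(z^k)|\,m(z^k)\big)$. Monotonicity and subadditivity of $\psi$ finish the proof. ∎

If $\varepsilon\ge\sqrt h$, Proposition 2 follows from Lemma 5(c). Otherwise, Proposition 1 and Lemma 5(b) allow us to take $V'=V$, $\gamma=J$ and $\rho=C\sqrt h$ in Lemma 6. Then (4) gives the result. ∎

## Appendix C: Convergence Analysis of SLICE

Set $h=C_1/N$, and take $N_0$ large enough that $h\le\sigma_0/2$. Suppose for now that $\varepsilon\le\sigma_0/2$. By Lemma 1, (3) and induction, every generated mesh has cells of length at most $h$.

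When direction $k$ is updated, (3) and Proposition 1 show that every new cell $I$ satisfies

$$
|V(z)|\,P_z(I)\le C\sigma\qquad\text{for all }z\in F_k. \tag{15}
$$

Here $V$ and $P_z$ belong to the mesh before the update.

### C.1 Termination

**Lemma 7.** *Let $\varepsilon\le1/N$. Under the hypotheses of either theorem, each direction is updated at most $2+2\ln(1/\varepsilon)/\ln(N\delta)$ times.*

*Proof.* Here $\sigma\le C/N$, and in both theorems $N\delta\ge\ln^2N$ for large $N$. Fix a direction $k$. Whenever it is updated, $J_k>\delta$, so Proposition 1 gives a point $z_0\in F_k$ with

$$
|V(z_0)|\ge\delta/2. \tag{16}
$$

Let $H_n$ be the length of the first cell after $n$ updates of this direction. Put $y^*=(\varepsilon/\beta)\ln N$.

*Step 1: reaching the layer.* Suppose $H_n>2y^*$ and another update occurs. Lemma 2(a) gives $\pi_1\ge1/2$ for every rate $a\ge\beta$. By (16) and Proposition 1, $\ell_1\ge\delta/C$. Thus $N\ell_1/s_k\ge\sqrt{N\delta}$ for large $N$.

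The CDF $\Phi_k$ is affine on the first cell. The new mesh therefore begins with $\lfloor N\ell_1/s_k\rfloor$ equal cells of length

$$
H_{n+1}=\frac{s_kH_n}{N\ell_1}\le\frac{H_n}{\sqrt{N\delta}} .
$$

These cells cover $[0,H_n/2]\supset[0,y^*]$.

Since the initial mesh is uniform, it follows that after at most $1+2\ln(1/\varepsilon)/\ln(N\delta)$ updates, all cells meeting $[0,y^*)$ have a common length $H\le2y^*$.

*Step 2: resolving the layer.* On that mesh, $Z\le C\varepsilon\ln N$. For $y\in I_j$ with $y<y^*$,

$$
\lambda_j=\frac{(1+aH/\varepsilon)^{-(j-1)}}Z\ge\frac{e^{-ay/\varepsilon}}{C\varepsilon\ln N}.
$$

Since $e^{-ay^*/\varepsilon}\le1/N$ for $a\ge\beta$, every interval satisfies $p_a(I)\le C(\ln N)P_a(I)+1/N$.

Suppose one more update occurs, and let $V'$ be the outer solution at that moment. By (15), each new cell satisfies

$$
|V'(z)|\,p_z(I)\le C\,\frac{\ln N}N\qquad\text{for all }z\in F_k .
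$$

In particular, (16) gives $p_{z_0}(I)\le\tau:=C\ln N/(N\delta)$, and $\tau\le1$ for large $N$.

This bound transfers to all other rates. For $0\le y'\le y\le1$, the difference $y^r-(y')^r$ is at most $(y-y')^r$ if $r\le1$, and at most $r(y-y')$ if $r\ge1$. Taking $r=a/b_k(z_0)$ gives $p_a(I)\le C\tau^{\beta/B}$ for all $a\in[\beta,B]$. By Lemma 2(d), the new mesh satisfies

$$
|V'(z)|\,m(z)\le C\,\frac{\ln N}N,\qquad m(z)\le C\tau^{\beta/B}\qquad\text{for all }z\in F_k. \tag{17}
$$

*Step 3: no further update.* The quantity $m(z)$ depends only on the mesh in direction $k$. At any later iteration with this mesh in direction $k$, Proposition 1 and (17) give

$$
J_k\le C\,\frac{\ln N}N+C\|V-V'\|\,\tau^{\beta/B},
$$

where $V$ is the current outer solution.

In Theorem 1, Lemma 5(b) gives $\|V-V'\|\le CN^{-1/2}$, and $\tau=CN^{-1/2}\ln^2N$. In Theorem 2, it gives $\|V-V'\|\le C/N$. In both cases $J_k\le\delta$ for $N\ge N_0$, so direction $k$ is never updated again. ∎

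### C.2 Proofs of Theorems 1 and 2

*Case $\varepsilon\le1/N$.* Every iteration that does not stop updates some direction. Lemma 7 therefore gives both stopping times. For Theorem 1, we use $2/\ln(N\delta)\le5/\ln N$ for large $N$.

At termination, Proposition 1 allows us to apply Lemma 6 with $V'=V$ and $\gamma=\delta$. The error is at most $C(\rho+\delta\ln N)$. By Lemma 5(b), we may take $\rho=CN^{-1/2}$ in Theorem 1 and $\rho=C/N$ in Theorem 2. This proves Theorem 2 and this case of Theorem 1.

*Case $1/N<\varepsilon<\sqrt h$, with $\varepsilon\le\sigma_0/2$.* Now $h\le C_1\varepsilon$. On every generated mesh and for $y\in I_j$,

$$
\lambda_j\ge\frac{e^{-a\xi_j/\varepsilon}}Z\ge\frac{e^{-ay/\varepsilon}}{C\varepsilon}.
$$

Hence $p_a(I)\le CP_a(I)$ for every interval $I\subset[0,1]$.

Fix $t\ge1$ and a direction $k$. If the direction has been updated, let $V'$ be the outer solution at its last update. Then (15) and Lemma 2(d) give $|V'(z)|\,m(z)\le C\sigma$.

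If it has never been updated, it passed the test at iteration $0$. Let $V'$ be the outer solution at that iteration. Proposition 1 gives $|V'(z)|\,m(z)\le C(\delta+\sigma)$.

Lemma 6 and (4) now bound the error by $C(\sqrt h+\delta\ln N+\sigma)\le CN^{-1/2}$.

*Case $\sqrt h\le\varepsilon\le\sigma_0/2$.* Lemma 5(c) applies to every iterate.

*Case $\varepsilon>\sigma_0/2$.* By (8), the initial mesh has $J_k\le C/N\le\delta$, so the algorithm stops at once. Apply Lemma 4 to the odd extension of $u$, with both scales equal to $N^{-1/2}$. Then (6) and Lemma 3 give error at most $CN^{-1/2}$. ∎

## Appendix D: Proof of Proposition 3

We compare the two solutions at the center $o=(\frac12,\frac12)$.

*The exact solution.* Define

$$
w(x,y)=1-\tfrac{x+y}2-\tfrac12\sqrt{(x-y)^2+\varepsilon}-\sqrt\varepsilon\,(1-x)-e^{-x/\varepsilon}-e^{-y/\varepsilon}.
$$

Direct differentiation gives $Lw\le1$, and $w\le0$ on $\partial\Omega$. Thus $u(o)\ge w(o)\ge\frac12-3\sqrt\varepsilon$.

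*The computed solution.* Start a random point at $o$. Move its first coordinate, and then independently its second, to an endpoint of the cell containing it, preserving the mean. Then run the continuous-time Markov chain $X=(X^1,X^2)$ with generator $-L^h$ until it reaches the boundary at time $\tau$.

Since $L^hU=1$ and $U$ is bilinear on mesh boxes, $U(o)=\mathbb E\tau$. Since $-L^hx_k=1$, we have $\mathbb EX^k_\tau=\frac12+\mathbb E\tau$. Also, $M=X^1-X^2$ is a bounded martingale, including the two initial moves. Therefore

$$
1\ge\mathbb E\max\{X_\tau^1,X_\tau^2\}=\tfrac12+U(o)+\tfrac12\mathbb E|M_\tau|. \tag{18}
$$

Some coordinate travels from $\frac12$ to the boundary. The nodes cut this interval of length $\frac12$ into at most $N$ pieces. Each piece is crossed by a different jump that is at least as long as the piece. Only one coordinate moves at a time, so by Cauchy–Schwarz the squared jumps of $M$ sum to at least $1/(4N)$ almost surely.

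Burkholder's inequality [4] states that a discrete-time martingale $(M_n)$ with square function $S$ satisfies

$$
\lambda\,\mathbb P(S>\lambda)\le3\sup_n\mathbb E|M_n|\qquad\text{for all }\lambda>0 .
$$

Apply it to the two initial moves followed by samples of the stopped chain on finer and finer time grids. There are finitely many jumps almost surely, so $\mathbb P(S>\lambda)\to1$ for every $\lambda<1/(2\sqrt N)$. Hence $\mathbb E|M_\tau|\ge1/(6\sqrt N)$.

By (18), $U(o)\le\frac12-1/(12\sqrt N)$. Combining this with the bound on $u(o)$ proves the claim. ∎

## Appendix E: Limitations

The results concern a cube, tensor meshes, and convection fields whose components do not vanish. They do not cover characteristic layers, turning points or curved boundaries. Theorem 2 requires $\varepsilon\le1/N$, whereas Theorem 1 has no such restriction. Proposition 3 is specific to the upwind scheme (2), so another discretization could converge faster. The constants are not optimized, and we report no numerical experiments.
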